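\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sob}{\mathscr{W}}

\title{Smoothness and Codifferentials of Nonconvex Expected Recourse Functions and Two-Stage Stochastic Programming
without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two-stage stochastic programs whose second stage is a nonconvex, possibly mixed-integer, problem on a compact
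set, with inequality constraints that depend on the first stage decision. Infeasibility, if it occurs, is charged a
fixed price. No constraint qualification is imposed, so the optimal value of the second stage may be discontinuous. We
prove that the expected recourse function nevertheless has a Lipschitz continuous gradient, provided the data are smooth
and the random cost vector, recourse matrix, and right-hand side have a joint density with two integrable derivatives.
This regularity is optimal. It follows from the fact that Lagrange multipliers, regarded as measures on the set of
recourse decisions, are Lipschitz continuous in total variation. For nonsmooth data the same fact yields a codifferential
of the expected recourse function. We then show that penalty functions, although not exact, approximate the derivatives
of this function uniformly. Finally, when only the right-hand side is random, we compute its quasidifferential and derive
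optimality conditions. They contain a term that is generated by abnormal multipliers on a null set of scenarios and
cannot be omitted.
\end{abstract}

\section{Introduction}

A two-stage stochastic program minimises the \emph{expected recourse function}, that is, the expectation of the optimal
value of a second stage problem \cite{BirgeLouveaux,SDR}. In the linear theory it is a basic fact that this expectation
is more regular than the optimal value itself. For problems with fixed recourse it is continuously differentiable when
the distribution has a density \cite{Kall}, and under further assumptions its gradient is Lipschitz continuous
\cite{Wang}. For mixed-integer linear recourse, continuity and Lipschitz continuity were established in \cite{Schultz},
and convex approximations with errors controlled by the variation of the density were constructed in \cite{Romeijnders}.

For nonlinear nonconvex problems the usual approach is to differentiate in each scenario and then to integrate. Every
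scenario must then be well behaved. This is ensured by constraint qualifications \cite{OutrataRomisch,XuYe,RalphXu}, by
convexity in the recourse variable together with additional structure \cite{LiuCuiPangSen,LiCui}, or by taking the second
stage feasible set to be independent of the first stage decision, as in the recent theory of upper-$C^2$ integrands
\cite{Atenas}. The starting point of our work is the paper of Dolgopolik \cite{Dolgopolik}. He computed codifferentials
of expectations of nonsmooth integrands and combined them with exact penalty functions to study optimality conditions
under a constraint qualification that is uniform over all infeasible points and all scenarios. Such assumptions exclude
a typical feature of nonconvex problems. When the first stage decision moves, a component of the feasible set may
disappear, and the optimal value jumps. In that case the classical optimality conditions can fail, even for polynomial
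data and almost surely nondegenerate second stage solutions (Example~\ref{ex:KKT}).

Our main result is that the smoothness of the linear theory survives without convexity and without constraint
qualifications. Consider the second stage problem
\begin{equation} \label{prob:Second}
  \min_{y \in Y} \: g_0(x, y) + \langle W_0, y \rangle \quad \text{subject to} \quad
  g_i(x, y) + \langle W_i, y \rangle \le h_i, \quad i = 1, \ldots, \ell,
\end{equation}
where $Y$ is an \emph{arbitrary} compact set and the random vector $(W, h)$ has a density with two integrable derivatives.
For smooth $g_i$ we show that the expected recourse function has a Lipschitz continuous gradient. The constant is
explicit and depends on $Y$ only through its radius. For a wide class of nonsmooth $g_i$ we obtain a continuous
codifferential. To the best of our knowledge, even differentiability was not known in this generality.

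The proof translates the random data by a vector that depends on the optimal solution. For perturbations of the objective
function on a fixed feasible set, this device is known from differential privacy \cite{Chaudhuri,Neel}, and a related
stability estimate for nonconvex objectives was proved in \cite{Suggala}. The difficulty here is that the constraints
move. We observe that, for a convex increment of the constraints, the translation can be chosen to preserve both the
optimal solution and its Lagrange multipliers. This gives an estimate for the multipliers of a penalised problem that does
not depend on the penalty parameter.

The second part of the paper concerns penalty functions and optimality conditions. We show that the derivatives of
penalised expected recourse functions converge uniformly, which leads to a polynomial bound on the number of scenarios
needed to find an approximately stationary point. We then drop the assumption that $W$ is random, prove that the expected
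recourse function remains quasidifferentiable, and obtain optimality conditions without constraint qualifications.

Section~\ref{sect:Prelim} describes the model and the notation. Smoothness and codifferentiability are proved in
Section~\ref{sect:Codiff}. Penalty functions are treated in Subsection~\ref{subsect:Penalty}, and optimality conditions in
Subsection~\ref{subsect:OptCond}.

\section{Preliminaries}
\label{sect:Prelim}

Throughout, $U \subseteq \R^d$ is an open convex set, $|\cdot|$ is the Euclidean norm, $\one = (1, \ldots, 1)$, and
``measurable'' means Borel measurable. We use the following notions from \cite{DemyanovRubinov}.

\begin{definition}
A function $f \colon U \to \R$ is \emph{codifferentiable} at $x$ if there are convex compact sets
$\underline{d} f(x), \overline{d} f(x) \subset \R \times \R^d$ such that for every $\Delta x \in \R^d$
\[
  f(x + t \Delta x) - f(x) = \max_{(a, v) \in \underline{d} f(x)} (a + t \langle v, \Delta x \rangle)
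  + \min_{(b, \eta) \in \overline{d} f(x)} (b + t \langle \eta, \Delta x \rangle) + o(t)
\]
as $t \to +0$, and both the maximum and the minimum vanish at $t = 0$. It is \emph{continuously codifferentiable} on $U$
if these sets can be chosen Hausdorff continuous in $x \in U$. It is \emph{quasidifferentiable} at $x$ if its directional
derivative exists and has the form
\[
  f'(x, \Delta x) = \max_{v \in \underline{\partial} f(x)} \langle v, \Delta x \rangle
  + \min_{\eta \in \overline{\partial} f(x)} \langle \eta, \Delta x \rangle
\]
for some convex compact sets $\underline{\partial} f(x), \overline{\partial} f(x) \subset \R^d$.
\end{definition}

The integral of a multifunction is the set of integrals of its measurable selections. If the measure is finite and the
multifunction is bounded, measurable, and has nonempty convex compact values, then the integral is convex and compact, and
its support function is the integral of the support functions. We refer to \cite[Chapter~8]{AubinFrankowska} for this fact
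and for measurable selection theorems, and to \cite{EvansGariepy} for standard facts of real analysis.

Let us describe the model. Let $Y \subset \R^m$ be a nonempty compact set, and put $R = \max_{y \in Y} \sqrt{1 + |y|^2}$,
$I = \{ 1, \ldots, \ell \}$, and $I_0 = I \cup \{ 0 \}$. All deterministic constraints that do not involve $x$, such as
integrality, are included in $Y$. The functions $g_i \colon U \times Y \to \R$, $i \in I_0$, are continuous, and the first
stage cost is included in $g_0$.

To allow some coefficients to be deterministic, fix linear subspaces $E_i \subseteq \R^m$, $i \in I_0$, possibly equal to
$\{ 0 \}$. The random vector $\xi = (W, h)$, where $W = (W_0, \ldots, W_{\ell})$, takes values in the Euclidean space
$\Xi = E_0 \times \ldots \times E_{\ell} \times \R^{\ell}$. We always suppose that it has a density $\rho$ on $\Xi$ and
that $\E |W_0| < + \infty$. Put $e = (0, \one) \in \Xi$. By $\Sob^{k, 1}$ we denote the Sobolev space of functions on
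$\Xi$ whose weak derivatives of order at most $k$ are integrable.

Fix $K > 0$. A \emph{violation cost} is a lower semicontinuous function $\pi \colon \R^{\ell} \to [0, K]$ that is
nondecreasing in each variable. The main example is
\[
  \pi_{\infty}(z) = 0 \enspace \text{if } z \le 0, \qquad \pi_{\infty}(z) = K \enspace \text{otherwise}.
\]
Let $\cX = C(Y; \R^{\ell + 1})$, with the norm $\| G \|_{\infty} = \max_{i, y} |g_i(y)|$ for
$G = (g_0, \ldots, g_{\ell})$. Define
\begin{gather*}
  r_G(y, \xi) = \big( g_i(y) + \langle W_i, y \rangle - h_i \big)_{i \in I}, \quad
  J_G(y, \xi) = g_0(y) + \langle W_0, y \rangle + \pi(r_G(y, \xi)),
  \\
  F_G(\xi) = \min_{y \in Y} J_G(y, \xi), \quad \cI(G) = \E [F_G(\xi)].
\end{gather*}
Since $J$ is lower semicontinuous in $(G, y, \xi)$, the minimum is attained and $F_G$ is lower semicontinuous. Moreover,
$|F_G| \le \| G \|_{\infty} + R |W_0| + K$. The \emph{expected recourse function} is
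\[
  Q(x) = \cI(G_x), \quad \text{where} \quad G_x = (g_0(x, \cdot), \ldots, g_{\ell}(x, \cdot)).
\]

\begin{remark} \label{rmrk:Hard}
Let $\pi = \pi_{\infty}$. Suppose that for a given $x$, almost surely, problem \eqref{prob:Second} is feasible and the
oscillation of its objective on $Y$ does not exceed $K$. Then $Q(x)$ is exactly the expected optimal value of
\eqref{prob:Second}. Thus problems with relatively complete recourse and bounded costs are covered by taking $K$ large. In
general, $K$ is the price of violating the constraints.
\end{remark}

We identify $\cX^*$ with the space of tuples $\mu = (\mu_0, \ldots, \mu_{\ell})$ of signed Borel measures on $Y$, so that
$\langle \mu, w \rangle = \sum_i \int w_i \, d \mu_i$ and $\| \mu \| = \sum_i |\mu_i|(Y)$. Increments of the data will be
measured in a difference-of-convex (DC) norm. In essence, it is the size of a global codifferential in the sense of
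\cite{DolgopolikDC}.

\begin{definition} \label{def:DC}
Let $\mathcal{C}_{\kappa}$ be the set of $w \in \cX$ with the following property. For each $y \in Y$ there are
$(a_i^y, v_i^y) \in \R \times E_i$, $i \in I_0$, such that $\sum_i ( |a_i^y|^2 + |v_i^y|^2 ) \le \kappa^2$ and
\begin{equation} \label{eq:Support}
  w_i(z) \ge a_i^y + \langle v_i^y, z \rangle \quad \forall z \in Y, \quad \text{with equality at } z = y.
\end{equation}
Put $\| w \|_{DC} = \inf \{ \kappa_1 + \kappa_2 \mid w = w^1 - w^2, \: w^j \in \mathcal{C}_{\kappa_j} \}$.
\end{definition}

Clearly, $\| w \|_{\infty} \le R \| w \|_{DC}$. Let $P_i$ be the orthogonal projector onto $E_i$, and suppose that
$w_i(y) = \varphi_i(P_i y)$, where $\varphi_i$ is of class $C^2$ on the closed ball of radius $R$ in $E_i$. Adding and
subtracting a multiple of $|P_i y|^2$ gives
\begin{equation} \label{eq:C2}
  \| w \|_{DC} \le C(R) \sum_{i \in I_0} \| \varphi_i \|_{C^2}.
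\end{equation}

\section{Smoothness and Codifferentials of the Expected Recourse Function}
\label{sect:Codiff}

We first study the functional $\cI$ and then return to the first stage variable.

\begin{assumption} \label{as:Density}
The density $\rho$ belongs to $\Sob^{2, 1}$.
\end{assumption}

For a scalar or vector function $\phi \in \Sob^{1, 1}$ put $V_0(\phi) = \int |\phi| \, d \xi$ and
$V_i(\phi) = \frac{K}{2} \int |\partial_{h_i} \phi| \, d \xi$ for $i \in I$. Our estimates involve the constants
\[
  M = \sum_{i \in I_0} V_i(\rho), \qquad \Gamma = \big( 2 + R \sqrt{\ell} \big) \sum_{i \in I_0} V_i(\nabla \rho).
\]
For instance, if $\xi$ is Gaussian with covariance $\sigma^2 \mathrm{Id}$ and $n = \dim \Xi$, then
$M \le 1 + K \ell / \sigma$ and $\Gamma \le (2 + R \sqrt{\ell}) \sqrt{n + 1} \, (\sigma^{-1} + K \ell \sigma^{-2})$.

\begin{theorem} \label{thrm:Main}
Let Assumption~\ref{as:Density} hold and let $\pi$ be any violation cost. Then $\cI$ is $M$-Lipschitz on $\cX$. To every
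$G \in \cX$ one can assign a tuple $\mu^G$ of nonnegative measures on $Y$, with $\mu_0^G(Y) = 1$ and $\| \mu^G \| \le M$,
in such a way that
\begin{gather}
  \big\| \mu^{G + w} - \mu^G \big\| \le \Gamma \| w \|_{DC}, \label{eq:TV}
  \\
  \big| \cI(G + w) - \cI(G) - \langle \mu^G, w \rangle \big| \le \frac{\Gamma}{2} \| w \|_{DC} \| w \|_{\infty}
  \label{eq:Taylor}
\end{gather}
for all $G, w \in \cX$ with $\| w \|_{DC} < + \infty$. If $E_i = \R^m$ for all $i \in I_0$, then $\cI$ is G\^{a}teaux
differentiable at every point of $\cX$, and $\mu^G$ is its derivative.
\end{theorem}

Note that $G$ itself is merely continuous. We begin with two lemmas on the case in which
\begin{equation} \label{eq:Finite}
  Y \text{ is finite, and } \pi \text{ is of class } C^1 \text{ with bounded gradient}.
\end{equation}
In this case fix an ordering of $Y$ and let $y_G(\xi)$ be the first minimiser of $J_G(\cdot, \xi)$. The measurable sets
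$\Xi_y(G) = \{ \xi \mid y_G(\xi) = y \}$, $y \in Y$, form a partition of $\Xi$. Define the nonnegative multipliers
\[
  \lambda_0^G(\xi) = 1, \qquad \lambda_i^G(\xi) = \partial_i \pi \big( r_G(y_G(\xi), \xi) \big), \quad i \in I,
\]
and the measures $\mu_i^G(\{ y \}) = \int_{\Xi_y(G)} \lambda_i^G \rho \, d \xi$.

\begin{lemma} \label{lem:Basic}
Let \eqref{eq:Finite} hold. Then for all $G, w \in \cX$ and $\xi \in \Xi$
\begin{equation} \label{eq:Envelope}
  F_{G + w}(\xi) - F_G(\xi) = \int_0^1 \sum_{j \in I_0} \lambda_j^{G + t w}(\xi) \, w_j(y_{G + t w}(\xi)) \, dt.
\end{equation}
Furthermore, $\lambda_i^G = - \partial_{h_i} F_G$ a.e. for $i \in I$, and
\begin{equation} \label{eq:Trace}
  \int_{\Xi} \lambda_i^G |\phi| \, d \xi \le V_i(\phi) \quad \forall \phi \in \Sob^{1, 1}, \: i \in I_0.
\end{equation}
\end{lemma}

\begin{proof}
The minimum of a family of equi-Lipschitz $C^1$ functions of one variable is Lipschitz continuous. Wherever it is
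differentiable, its derivative equals that of every function attaining the minimum. Applied to
$t \mapsto F_{G + t w}(\xi)$, this gives \eqref{eq:Envelope}. Applied to a line parallel to the $h_i$-axis, it gives
$\lambda_i^G = - \partial_{h_i} F_G$ a.e. on that line.

The oscillation of $F_G$ on such a line is at most $K$, so $\int \lambda_i^G \, d h_i \le K$. On almost every such line
$|\phi|$ is essentially bounded by $\frac12 \int |\partial_{h_i} \phi| \, d h_i$. Multiplying these bounds and integrating
in the remaining variables, we get \eqref{eq:Trace} for $i \in I$. For $i = 0$ it is trivial.
\end{proof}

\begin{lemma} \label{lem:Shift}
Let Assumption~\ref{as:Density} and \eqref{eq:Finite} hold. Then $\| \mu^G \| \le M$, the functional $\cI$ is
$M$-Lipschitz, and inequalities \eqref{eq:TV} and \eqref{eq:Taylor} are valid.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:Trace} with $\phi = \rho$. Integration of \eqref{eq:Envelope} gives
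\[
  \cI(G + w) - \cI(G) = \int_0^1 \langle \mu^{G + t w}, w \rangle \, dt.
\]
Hence $\cI$ is $M$-Lipschitz, and \eqref{eq:Taylor} follows from \eqref{eq:TV}. If $w = w^1 - w^2$, then
$G + w^1 = (G + w) + w^2$. By the triangle inequality it is therefore enough to prove that
$\| \mu^{G + w} - \mu^G \| \le \Gamma \kappa$ for all $G \in \cX$ and $w \in \mathcal{C}_{\kappa}$.

\textbf{Translation of scenarios.} For $y \in Y$ take $(a_i^y, v_i^y)$ from Definition~\ref{def:DC} and put
\[
  \tau_y = (v_0^y, \ldots, v_{\ell}^y, - a_1^y, \ldots, - a_{\ell}^y) \in \Xi, \qquad |\tau_y| \le \kappa.
\]
For $t \ge 0$ and $z \in Y$ we have
\[
  r_{G + t w}(z, \xi - t \tau_y) = r_G(z, \xi) + t \big( w_i(z) - a_i^y - \langle v_i^y, z \rangle \big)_{i \in I}.
\]
By \eqref{eq:Support} the last vector is nonnegative and vanishes at $z = y$. The same computation for the cost and the
monotonicity of $\pi$ give
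\[
  J_{G + t w}(z, \xi - t \tau_y) \ge J_G(z, \xi) + t a_0^y, \quad \text{with equality at } z = y.
\]
Thus none of the differences $J(z) - J(y)$ decreases. If $y$ was the first minimiser, it remains so, and its vector of
residuals $r$ is unchanged. In other words,
\begin{equation} \label{eq:Inclusion}
  \xi \in \Xi_y(G) \implies \xi - t \tau_y \in \Xi_y(G + t w), \quad
  \lambda^{G + t w}(\xi - t \tau_y) = \lambda^G(\xi).
\end{equation}

\textbf{Negative parts.} We use \eqref{eq:Inclusion} first with $t = 1$ and then with all $t \in [0, 1]$:
\begin{align*}
  \mu_i^G(\{ y \}) - \mu_i^{G + w}(\{ y \})
  &\le \int_{\Xi_y(G)} \lambda_i^G(\xi) \big( \rho(\xi) - \rho(\xi - \tau_y) \big) \, d \xi
  \\
  &\le \kappa \int_0^1 \int_{\Xi_y(G)} \lambda_i^G(\xi) |\nabla \rho(\xi - t \tau_y)| \, d \xi \, dt
  \\
  &\le \kappa \int_0^1 \int_{\Xi_y(G + t w)} \lambda_i^{G + t w}(\xi) |\nabla \rho(\xi)| \, d \xi \, dt.
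\end{align*}
For each $t$ the sets $\Xi_y(G + t w)$ are disjoint. Put $\delta_i = \mu_i^{G + w} - \mu_i^G$. Summing over those $y$ for
which $\delta_i(\{ y \}) < 0$ and applying \eqref{eq:Trace}, we obtain
\[
  \delta_i^-(Y) \le \kappa V_i(\nabla \rho), \quad i \in I_0.
\]

\textbf{Total masses.} Obviously $\delta_0(Y) = 0$. Let $i \in I$. The function $F_{G + w} - F_G$ is bounded and
Lipschitz continuous in $h_i$. Integration by parts and Lemma~\ref{lem:Basic} give
\[
  \delta_i(Y) = \int_{\Xi} (F_{G + w} - F_G) \, \partial_{h_i} \rho \, d \xi
  \le \| w \|_{\infty} \sum_{j \in I_0} V_j(\partial_{h_i} \rho).
\]
Here $\| w \|_{\infty} \le R \kappa$, and $\sum_{i \in I} V_j(\partial_{h_i} \rho) \le \sqrt{\ell} \, V_j(\nabla \rho)$ by
the Cauchy--Schwarz inequality. Since $|\delta_i|(Y) = 2 \delta_i^-(Y) + \delta_i(Y)$, summation over $i$ yields
$\| \mu^{G + w} - \mu^G \| \le \Gamma \kappa$.
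\end{proof}

The constants in Lemma~\ref{lem:Shift} depend neither on the number of points of $Y$ nor on $\nabla \pi$. This allows us to
pass to the limit.

\begin{proof}[Proof of Theorem~\ref{thrm:Main}]
Let $Y_k \subseteq Y$ be a finite $1/k$-net of $Y$. Let $\pi^k$ be the convolution of $\pi$ with a smooth probability
density supported in $[-1/k, 1/k]^{\ell}$. Then $\pi^k$ is a violation cost, the pair $(Y_k, \pi^k)$ satisfies
\eqref{eq:Finite}, and $\pi(z - \one / k) \le \pi^k(z) \le \pi(z + \one / k)$. Denote the corresponding objects by
$F_G^k$, $\cI^k$, and $\mu^{G, k}$. Restriction to $Y_k$ does not increase $R$, $\| w \|_{\infty}$, or $\| w \|_{DC}$.
Hence the conclusions of Lemma~\ref{lem:Shift} hold for these objects with the norms and constants of $Y$.

Fix $G$, $\xi$, and $\varepsilon > 0$. For all large $k$,
\[
  F_G(\xi + \varepsilon e) \le F_G^k(\xi) \le F_G(\xi - \varepsilon e) + \varepsilon.
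\]
The first inequality follows from $Y_k \subseteq Y$ and the lower bound on $\pi^k$. For the second, take a minimiser $y$ of
$J_G(\cdot, \xi - \varepsilon e)$ and points $y_k \in Y_k$ converging to $y$, and note that
$r_G(y_k, \xi) + \one / k \le r_G(y, \xi - \varepsilon e)$ for large $k$.

On every line parallel to $e$ the function $F_G$ is monotone, and so has at most countably many discontinuities. By Fubini's
theorem $F_G^k \to F_G$ a.e., and by dominated convergence $\cI^k(G) \to \cI(G)$ for each $G \in \cX$. In particular, $\cI$
is $M$-Lipschitz.

Fix a free ultrafilter on $\mathbb{N}$. For every $G$ let $\mu^G$ be the weak${}^*$ limit of the bounded sequence
$\mu^{G, k}$ along this ultrafilter. Nonnegativity, the assertions on masses, and \eqref{eq:Taylor} pass to the limit. So
does \eqref{eq:TV}, because balls of $\cX^*$ are weak${}^*$ closed.

If all $E_i = \R^m$, then by \eqref{eq:C2} the functions of finite DC norm are dense in $\cX$. G\^{a}teaux differentiability
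now follows from \eqref{eq:Taylor} and the Lipschitz continuity of $\cI$.
\end{proof}

We turn to the function $Q$.

\begin{assumption} \label{as:Data}
There is $L > 0$ such that $\| G_{x'} - G_x \|_{DC} \le L |x' - x|$ for all $x, x' \in U$.
\end{assumption}

By \eqref{eq:C2} this assumption holds whenever
\[
  g_i(x, y) = \varphi_i(\psi(x), P_i y) + \beta_i(y), \quad i \in I_0,
\]
where the $\varphi_i$ are of class $C^3$, the map $\psi$ is bounded and Lipschitz continuous on $U$, and the $\beta_i$ are
continuous. In particular, it holds locally for all $C^3$ data when all $E_i = \R^m$. In general, the $i$th row needs random
coefficients only at those components of $y$ that interact with $x$ in that row.

Below we write $\mu^x$ for $\mu^{G_x}$.

\begin{theorem} \label{thrm:Smooth}
Let Assumptions~\ref{as:Density} and \ref{as:Data} hold and let $\pi$ be any violation cost.
\begin{enumerate}
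\item Suppose that all functions $g_i(\cdot, y)$ have $H$-Lipschitz gradients on $U$. Then $Q$ is differentiable on $U$,
\[
  \nabla Q(x) = \sum_{i \in I_0} \int_Y \nabla_x g_i(x, y) \, d \mu_i^x(y),
\]
and $\nabla Q$ is Lipschitz continuous with constant $M H + R \Gamma L^2$.

\item Suppose that all functions $g_i(\cdot, y)$ are convex. Then $Q + \frac12 R \Gamma L^2 |\cdot|^2$ is convex on $U$.

\item Suppose that all functions $g_i(\cdot, y)$ are codifferentiable on $U$, with codifferentials that are measurable in
$y$ and bounded on compact subsets of $U \times Y$. Then $Q$ is codifferentiable on $U$, and one can take
\[
  \underline{d} Q(x) = \sum_{i \in I_0} \int_Y \underline{d}_x g_i(x, y) \, d \mu_i^x(y), \quad
  \overline{d} Q(x) = \sum_{i \in I_0} \int_Y \overline{d}_x g_i(x, y) \, d \mu_i^x(y).
\]
If the codifferentials of the $g_i$ are Hausdorff continuous in $x$ for each $y$, then $Q$ is continuously codifferentiable.
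\end{enumerate}
\end{theorem}

\begin{proof}
Introduce the Lagrangian $\mathcal{L}_x(x') = \sum_i \int g_i(x', y) \, d \mu_i^x(y)$. By Theorem~\ref{thrm:Main},
\begin{gather}
  \big| Q(x') - Q(x) - \big( \mathcal{L}_x(x') - \mathcal{L}_x(x) \big) \big| \le \tfrac12 R \Gamma L^2 |x' - x|^2,
  \label{eq:Lagrangian}
  \\
  \| \mu^{x'} - \mu^x \| \le \Gamma L |x' - x|. \label{eq:TVx}
\end{gather}
By Assumption~\ref{as:Data} every function $g_i(\cdot, y)$ is $RL$-Lipschitz.

1. Dominated convergence and \eqref{eq:Lagrangian} give the formula for $\nabla Q$. It implies that
$|\nabla Q(x') - \nabla Q(x)| \le M H |x' - x| + R L \| \mu^{x'} - \mu^x \|$. It remains to apply \eqref{eq:TVx}.

2. The measures are nonnegative, so $\mathcal{L}_x$ is convex and has a subgradient at $x$. By \eqref{eq:Lagrangian} the
function $Q + \frac12 R \Gamma L^2 |\cdot|^2$ then has an affine minorant that is exact at $x$. Since $x \in U$ is
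arbitrary, this function is convex.

3. The displayed sets form a codifferential of $\mathcal{L}_x$ at $x$. This is the parametric case of
\cite[Theorem~1]{Dolgopolik}. Indeed, the maximum and the minimum commute with integration by the formula for support
functions. The remainders divided by $t$ tend to zero for each $y$ and are uniformly bounded, so dominated convergence
applies. By \eqref{eq:Lagrangian} the same sets form a codifferential of $Q$ at $x$.

Let $d_H$ be the Hausdorff distance and let $B$ bound the codifferentials of the $g_i$ near $x$. Comparing support
functions, we get
\[
  d_H \big( \underline{d} Q(x'), \underline{d} Q(x) \big) \le B \| \mu^{x'} - \mu^x \|
  + \sum_{i \in I_0} \int_Y d_H \big( \underline{d}_x g_i(x', y), \underline{d}_x g_i(x, y) \big) \, d \mu_i^x(y).
\]
Under the continuity assumption the right-hand side tends to zero as $x' \to x$, by \eqref{eq:TVx} and dominated
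convergence. The same argument applies to $\overline{d} Q$.
\end{proof}

\begin{remark}
(i)~If $g_0 = 0$, $E_0 = \{ 0 \}$, $K = 1$, and $\pi = \pi_{\infty}$, then $Q(x)$ is the probability that
\eqref{prob:Second} is infeasible. Thus Theorem~\ref{thrm:Smooth} also gives the smoothness of joint chance constraints with
nonconvex recourse.

(ii)~The constants do not change when an arbitrary continuous function of $y$ is added to $g_0$. Taking this function to be
the expected cost-to-go, one can apply the theorem at every stage of a multistage problem with stagewise independent data.

(iii)~In the setting of the second statement, adding a first stage cost that is strongly convex with modulus $R \Gamma L^2$
makes the first stage objective convex, whatever the set $Y$ is.
\end{remark}

The next two examples show that the conclusion of the first statement is sharp, and that the randomness of $W$ cannot simply
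be removed.

\begin{example}
Let $Y = [-1, 1]$, $g_0(x, y) = x y^2 / 2$, and $\pi = 0$, and let $W_0$ be standard Gaussian. The optimal value is
$x / 2 - |W_0|$ for $x \le |W_0|$, and is smaller than this by $(x - |W_0|)^2 / (2x)$ otherwise. Hence
\[
  Q(x) = \frac{x}{2} - \E |W_0| - \frac{\max\{ x, 0 \}^2}{3 \sqrt{2 \pi}} + O(x^4) \quad \text{as } x \to 0
\]
(in this formula $\pi$ is the usual constant). So $Q$ is not twice differentiable at $0$.
\end{example}

\begin{example} \label{ex:Kink}
Let $Y = [-1, 1]$, $\ell = 1$, $g_0 = 0$, $g_1(x, y) = x y$, $E_0 = E_1 = \{ 0 \}$, and $\pi = \pi_{\infty}$, and let $h$ be
standard Gaussian. Then $Q(x) = K P(h < - |x|)$ is not differentiable at $0$.
\end{example}

\section{Two-Stage Stochastic Programming without Constraint Qualifications}

We now consider the problem of minimising $Q$ over a convex set $A \subseteq U$.

\subsection{Penalty Functions}
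\label{subsect:Penalty}

For $c > 0$ let $\pi_c$ be any violation cost such that
\begin{equation} \label{eq:Sandwich}
  \pi_{\infty} \big( z - (K / c) \one \big) \le \pi_c(z) \le \pi_{\infty}(z) \quad \forall z \in \R^{\ell}.
\end{equation}
Write $\cI_c$ and $Q_c$, $0 < c \le \infty$, for the corresponding functions. One admissible choice is
$\pi_c(z) = \min\{ K, c \max\{ 0, z_1, \ldots, z_{\ell} \} \}$. In the situation of Remark~\ref{rmrk:Hard} the truncation at
$K$ has no effect. Then $Q_c(x)$ is the infimum, over measurable $Y$-valued decisions, of the $\mathrm{L}^1$ penalty function
studied in \cite{Dolgopolik}.

\begin{remark}
Exactness of that penalty function on $\mathrm{L}^p$ is asserted in \cite[Theorem~3]{Dolgopolik} under a uniform constraint
qualification. For $p > 1$ the assertion needs a correction, since the proof takes the $\mathrm{L}^p$ norm of the indicator of
a set $E$ to be $P(E)$ instead of $P(E)^{1/p}$. For example, let $\eta \in \mathrm{L}^2$ be nonnegative and essentially
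unbounded. The problem of minimising $\E (y - \eta)^2$ over $y \in \mathrm{L}^2$ subject to $y \le 0$ satisfies the hypotheses
of that theorem. However, the minimiser $\max\{ \eta - c / 2, 0 \}$ of the penalty function is infeasible for every $c$. We do
not use that theorem.
\end{remark}

Exactness also fails in Example~\ref{ex:KKT} below. The following result can be used in its place.

\begin{theorem} \label{thrm:Penalty}
Let Assumptions~\ref{as:Density} and \ref{as:Data} hold, and let all functions $g_i(\cdot, y)$ be directionally differentiable
on $U$. Then all functions $Q_c$ are directionally differentiable, and for all $x \in U$ and $|\Delta x| \le 1$
\[
  0 \le Q_{\infty}(x) - Q_c(x) \le \frac{M K}{c}, \qquad
  \big| Q_{\infty}'(x, \Delta x) - Q_c'(x, \Delta x) \big| \le 2 L \sqrt{\frac{R \Gamma M K}{c}}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Sandwich} and the $M$-Lipschitz continuity of $\cI_{\infty}$ we have $0 \le \cI_{\infty} - \cI_c \le M K / c$ on
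the whole of $\cX$. Let $\mu$ and $\widehat{\mu}$ be the measures assigned to $G_x$ by Theorem~\ref{thrm:Main} for
$\pi_{\infty}$ and $\pi_c$. Apply \eqref{eq:Taylor} to both functionals with the increment $s w$, $s > 0$, and subtract:
\[
  s |\langle \mu - \widehat{\mu}, w \rangle| \le M K / c + R \Gamma s^2 \| w \|_{DC}^2.
\]
Optimising in $s$, we get $|\langle \mu - \widehat{\mu}, w \rangle| \le 2 \sqrt{R \Gamma M K / c} \, \| w \|_{DC}$.

Now take $w = (G_{x + t \Delta x} - G_x) / t$, so that $\| w \|_{DC} \le L$. By dominated convergence
$\langle \mu, w \rangle$ and $\langle \widehat{\mu}, w \rangle$ have limits as $t \to +0$. By \eqref{eq:Lagrangian} these
limits are the two directional derivatives.
\end{proof}

Thus every directionally stationary point of $Q_c$ on $A$ is itself stationary for $Q_{\infty}$ up to $O(c^{-1/2})$. At the
same time, the constants in Theorem~\ref{thrm:Smooth} do not depend on $c$, so the curvature of $Q_c$ does not grow with the
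penalty parameter. These two facts give a complexity bound.

\begin{corollary}
Let the hypotheses of the first statement of Theorem~\ref{thrm:Smooth} hold with $A = U = \R^d$, and let $Q_{\infty}$ be
bounded below. Then for $0 < \varepsilon \le 1$ the stochastic gradient method, applied to a suitable $Q_c$, finds a random
point $x$ with $\E |\nabla Q_{\infty}(x)| \le \varepsilon$ in $O(\varepsilon^{-6})$ steps. Each step uses one sample of $\xi$
and one global solution of a penalised single-scenario problem. The implied constant depends only on $R$, $K$, $M$, $\Gamma$,
$L$, $H$, $\ell$, and the initial optimality gap.
\end{corollary}

\begin{proof}
Let $\chi(t) = 3 t^2 - 2 t^3$ on $[0, 1]$ and $\chi(t) = 1$ for $t > 1$. Put $\pi_c(z) = K \chi(c |z_+| / K)$, where $z_+$ is
the componentwise positive part. This $C^1$ violation cost satisfies \eqref{eq:Sandwich}, and $|\nabla \pi_c| \le 3 c / 2$.

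Given $x$, let $y(\xi)$ be a measurable minimiser of $J_{G_x}(\cdot, \xi)$. Define the multipliers $\lambda_i(\xi)$ at this
minimiser as in Section~\ref{sect:Codiff}, and put $\zeta = \sum_i \lambda_i \nabla_x g_i(x, y(\xi))$. The function
$x' \mapsto \E J_{G_{x'}}(y(\xi), \xi)$ majorises $Q_c$, coincides with it at $x$, and has gradient $\E \zeta$ there. Since
$Q_c$ is differentiable, $\E \zeta = \nabla Q_c(x)$. The proof of \eqref{eq:Trace} does not use the finiteness of $Y$, so
$\E \sum_i \lambda_i \le M$. Consequently,
\[
  \E |\zeta|^2 \le s^2 := R^2 L^2 M \big( 1 + \tfrac32 c \sqrt{\ell} \big).
\]
For a function with $\beta$-Lipschitz gradient and initial gap at most $D$, the randomised stochastic gradient method reaches
expected gradient norm $\varepsilon / 2$ in $O(\beta D (\varepsilon^{-2} + s^2 \varepsilon^{-4}))$ steps \cite{GhadimiLan}.
Here $\beta = M H + R \Gamma L^2$. It remains to take $c = 16 L^2 R \Gamma M K \varepsilon^{-2}$ and to apply
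Theorem~\ref{thrm:Penalty}.
\end{proof}

\subsection{Optimality Conditions}
\label{subsect:OptCond}

In this subsection we drop Assumptions~\ref{as:Density} and \ref{as:Data} and suppose only that $\rho \in \Sob^{1, 1}$. In
particular, all $E_i$ may be $\{ 0 \}$, so that only the right-hand side is random. We choose a measurable representative of
$\rho$ that is absolutely continuous on almost every line parallel to $e$.

The jumps of $F_G$ are handled by a change of variables. It is in the spirit of Minty's parametrisation of monotone graphs
\cite{Minty} and of the Pascoletti--Serafini scalarisation \cite{Pascoletti}. Put
$b_G(W) = \min_Y (g_0 + \langle W_0, \cdot \rangle)$. The function $t \mapsto F_G(\xi + t e)$ is nonincreasing and lower
semicontinuous, and takes values in $[b_G(W), b_G(W) + K]$. Hence there is a number $u_G(\xi)$ in this interval such that
\begin{equation} \label{eq:U}
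  F_G(\xi + t e) \le t \iff t \ge u_G(\xi).
\end{equation}
Define
\[
  T_G(\xi) = \xi + u_G(\xi) e, \qquad S_G(\xi) = \big\{ y \in Y \bigm| J_G(y, T_G(\xi)) \le u_G(\xi) \big\}.
\]
The set $S_G(\xi)$ is nonempty and compact.

For $p \in \R^{\ell + 1}$ put $\theta(p) = (0, (p_i - p_0)_{i \in I}) \in \Xi$. We will repeatedly use the following
comparison rule. If $y \in S_G(\xi)$, $z \in Y$, and $\widetilde{G} \in \cX$, then
\begin{multline} \label{eq:Compare}
  \widetilde{g}_i(z) + \langle W_i, z \rangle \le g_i(y) + \langle W_i, y \rangle + p_i \quad \forall i \in I_0
  \\
  \implies \quad u_{\widetilde{G}}(\xi + \theta(p)) \le u_G(\xi) + p_0.
\end{multline}
Indeed, for $t = u_G(\xi) + p_0$ the monotonicity of $\pi$ gives
$J_{\widetilde{G}}(z, \xi + \theta(p) + t e) \le J_G(y, T_G(\xi)) + p_0 \le t$.

Taking $z = y$ and $p = \| \widetilde{G} - G \|_{\infty} \one$, we get
$|u_{\widetilde{G}} - u_G| \le \| \widetilde{G} - G \|_{\infty}$. A change of $\xi$ amounts to adding an affine function to
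$G$. Hence the functions $u_G$ are Lipschitz continuous on $\Xi$, uniformly in $G$. It follows that $S_G$ has a closed graph and
is therefore measurable.

Call $\xi = (W, h)$ \emph{regular} if $u_G(W, \cdot)$ is differentiable at $h$. Almost every point is regular. At a regular
point put
\[
  \alpha_i(\xi) = - \partial_{h_i} u_G(\xi), \quad i \in I, \qquad \alpha_0(\xi) = 1 - \sum_{i \in I} \alpha_i(\xi),
\]
so that
\begin{equation} \label{eq:Expand}
  u_G(\xi + \theta(p)) - p_0 = u_G(\xi) - \langle \alpha(\xi), p \rangle + o(|p|).
\end{equation}
Rule \eqref{eq:Compare} with $\widetilde{G} = G$, $z = y$, and $p \ge 0$ shows that $\alpha(\xi) \ge 0$. Thus $\alpha(\xi)$ lies
in the unit simplex. Finally, define a measure on $\Xi$ by $d \nu = \rho(T_G(\xi)) \, d \xi$. When $G = G_x$ for a fixed $x$,
we write $T$ and $S$ without the index.

\begin{theorem} \label{thrm:Quasi}
Let $\rho \in \Sob^{1, 1}$, let $\pi$ be any violation cost, and let the gradients $\nabla_x g_i$ exist and be continuous on
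$U \times Y$. Then $Q$ is locally Lipschitz continuous and directionally differentiable on $U$, and
\[
  Q'(x, \Delta x) = \int_{\Xi} \min_{y \in S(\xi)} \sum_{i \in I_0} \alpha_i(\xi)
  \langle \nabla_x g_i(x, y), \Delta x \rangle \, d \nu(\xi).
\]
In particular, $Q$ is quasidifferentiable, with $\underline{\partial} Q(x) = \{ 0 \}$ and
\[
  \overline{\partial} Q(x) = \int_{\Xi} \co \Big\{ \sum_{i \in I_0} \alpha_i(\xi) \nabla_x g_i(x, y) \Bigm|
  y \in S(\xi) \Big\} \, d \nu(\xi).
\]
\end{theorem}

The proof rests on two lemmas. In both, $G \in \cX$ is fixed, $t_k \to +0$, and $\{ w^k \}$ is a bounded sequence in $\cX$. We
put $G^k = G + t_k w^k$ and $D_k = (u_{G^k} - u_G) / t_k$. The functions $D_k$ are uniformly bounded.

\begin{lemma} \label{lem:Layer}
The measure $\nu$ is finite, $\cI$ is Lipschitz continuous on $\cX$, and
\[
  \frac{\cI(G^k) - \cI(G)}{t_k} - \int_{\Xi} D_k \, d \nu \to 0.
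\]
\end{lemma}

\begin{proof}
Write $F_{\widetilde{G}}(\xi) - F_G(\xi)$ as the integral over $t \in \R$ of the difference of the indicators of
$\{ F_{\widetilde{G}}(\xi) > t \}$ and $\{ F_G(\xi) > t \}$. Integrate against $\rho$, substitute $\xi + t e$ for $\xi$, and use
\eqref{eq:U}. This gives
\begin{equation} \label{eq:Layer}
  \cI(\widetilde{G}) - \cI(G) = \int_{\Xi} \int_{u_G(\xi)}^{u_{\widetilde{G}}(\xi)} \rho(\xi + t e) \, dt \, d \xi.
\end{equation}
Let $\overline{\rho}(\xi)$ be the supremum of $\rho(\xi + t e)$ over $t \in [b_G(W) - 1, b_G(W) + K + 1]$. The maximum of an
absolutely continuous function on an interval is at most its mean plus its variation. Integrating this bound, first in $h$, we get
\[
  \int_{\Xi} \overline{\rho} \, d \xi \le 1 + (K + 2) \int_{\Xi} |\langle \nabla \rho, e \rangle| \, d \xi.
\]
Hence $\nu$ is finite. By \eqref{eq:Layer} the same constant is a Lipschitz constant of $\cI$ for increments of norm at most one,
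and therefore for all increments.

Put $\widetilde{G} = G^k$ in \eqref{eq:Layer}. The inner integral divided by $t_k$ differs from $D_k(\xi) \rho(T_G(\xi))$ by a
quantity that tends to zero a.e., because $\rho$ is continuous on almost every line parallel to $e$. For large $k$ this quantity is
dominated by a multiple of $\overline{\rho}$. The last claim follows.
\end{proof}

\begin{lemma} \label{lem:Danskin}
Suppose that $w^k \to w$ pointwise on $Y$, and let $y(\cdot)$ be a measurable selection of $S_G$. Then
\[
  \limsup_{k \to \infty} D_k(\xi) \le \langle \alpha(\xi), w(y(\xi)) \rangle \quad \text{for a.e. } \xi.
\]
If $w^k \to w$ uniformly, then $D_k(\xi) \to \min_{y \in S_G(\xi)} \langle \alpha(\xi), w(y) \rangle$ for a.e. $\xi$.
\end{lemma}

\begin{proof}
By Fubini's theorem we may fix $W$. By the theorems of Egorov and Lusin, almost all of $\{ W \} \times \R^{\ell}$ is covered by
countably many compact sets $B$ on which $w^k(y(\cdot)) \to w(y(\cdot))$ uniformly and the restriction of $w(y(\cdot))$ is
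continuous. It is enough to consider a regular point $\xi \in B$ that is a density point of $B$ in $\{ W \} \times \R^{\ell}$.

Put $p = w(y(\xi))$. Since $\xi$ is a density point, there are $\xi_k \in B$ with $\xi_k = \xi - t_k \theta(p) + o(t_k)$. By the
choice of $B$ we have $p^k := w^k(y(\xi_k)) \to p$. Rule \eqref{eq:Compare} at $\xi_k$, with $z = y = y(\xi_k)$, gives
\[
  u_{G^k} \big( \xi_k + t_k \theta(p^k) \big) \le u_G(\xi_k) + t_k p_0^k.
\]
By the uniform Lipschitz continuity the left-hand side is $u_{G^k}(\xi) + o(t_k)$. By \eqref{eq:Expand} the right-hand side is
$u_G(\xi) + t_k \langle \alpha(\xi), p \rangle + o(t_k)$. This proves the first claim.

Now let the convergence be uniform. The upper bound follows from the first claim, applied to a measurable selection that attains
the minimum. For the lower bound fix a regular point $\xi$ and choose $y_k \in S_{G^k}(\xi)$. Pass to a subsequence along which
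$D_k(\xi)$ tends to its lower limit and $y_k$ tends to some $y$. The lower semicontinuity of $J$ implies that $y \in S_G(\xi)$.
Apply \eqref{eq:Compare} with $(G^k, G)$ in place of $(G, \widetilde{G})$, both points equal to $y_k$, and $p = - t_k w^k(y_k)$.
Together with \eqref{eq:Expand} it gives
\[
  u_{G^k}(\xi) \ge u_G(\xi + \theta(p)) - p_0 = u_G(\xi) + t_k \langle \alpha(\xi), w(y) \rangle + o(t_k),
\]
which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:Quasi}]
The map $x \mapsto G_x$ is locally Lipschitz continuous, and so is $Q$ by Lemma~\ref{lem:Layer}. For any $t_k \to +0$ the functions
$w^k = (G_{x + t_k \Delta x} - G_x) / t_k$ converge uniformly to $( \langle \nabla_x g_i(x, \cdot), \Delta x \rangle )_{i \in I_0}$.
It remains to apply the two lemmas and dominated convergence.
\end{proof}

By Example~\ref{ex:Kink} the set $\overline{\partial} Q(x)$ need not be a singleton. Since the first part of
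Lemma~\ref{lem:Danskin} requires only pointwise convergence, necessary conditions can be obtained for nonsmooth data as well. Let
$N_A(x)$ be the normal cone to $A$ at $x$.

\begin{theorem} \label{thrm:OptCond}
Let $\rho \in \Sob^{1, 1}$ and $\pi = \pi_{\infty}$, let the functions $g_i$ be Lipschitz continuous on $U \times Y$, and let $x_*$
be a local minimiser of $Q$ on $A$. Suppose that every $g_i(\cdot, y)$ is quasidifferentiable at $x_*$, with a quasidifferential that
is bounded and measurable in $y$. Let $T$, $S$, $\alpha$, and $\nu$ correspond to $G_{x_*}$.

Then for every measurable selection $y(\cdot)$ of $S$ and all measurable selections $\eta_i(\cdot)$ of
$\overline{\partial}_x g_i(x_*, y(\cdot))$ there are measurable selections $v_i(\cdot)$ of
$\underline{\partial}_x g_i(x_*, y(\cdot))$ such that
\begin{equation} \label{eq:FirstStage}
  - \int_{\Xi} \sum_{i \in I_0} \alpha_i(\xi) \big( v_i(\xi) + \eta_i(\xi) \big) \, d \nu(\xi) \in N_A(x_*).
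\end{equation}
Moreover, for every regular $\xi$ and every $y \in S(\xi)$ the vector $\alpha(\xi)$ is a Fritz John multiplier for the scenario
$T(\xi)$, in the following sense:
\begin{enumerate}
\item the function $\Lambda(z) = \sum_{i \in I_0} \alpha_i(\xi) ( g_i(x_*, z) + \langle W_i, z \rangle )$ satisfies
$\Lambda(z) \ge \Lambda(y) - o(|z - y|)$ as $z \to y$, $z \in Y$;

\item $\alpha_i(\xi) = 0$ for each $i \in I$ such that the $i$th component of $r_{G_{x_*}}(y, T(\xi))$ is nonzero;

\item if $\alpha_0(\xi) > 0$, then $y$ is a global minimiser of $J_{G_{x_*}}(\cdot, T(\xi))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $G = G_{x_*}$. For $x \in A$ the functions $w^k = (G_{x_* + t_k (x - x_*)} - G) / t_k$ are uniformly bounded and converge
pointwise to the directional derivatives of the $g_i(\cdot, y)$. Local optimality, Lemmas~\ref{lem:Layer} and \ref{lem:Danskin}, and
Fatou's lemma give
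\[
  0 \le \int_{\Xi} \sum_{i \in I_0} \alpha_i(\xi) \big[ g_i(\cdot, y(\xi)) \big]'(x_*, x - x_*) \, d \nu(\xi)
  \le \max_{v \in Z} \langle v, x - x_* \rangle,
\]
where $Z = \sum_i \int \alpha_i ( \underline{\partial}_x g_i(x_*, y(\cdot)) + \eta_i ) \, d \nu$ is convex and compact. If $Z$ did not
meet $- N_A(x_*)$, strict separation would give a vector $\Delta x$ in the closed cone generated by $A - x_*$ with
$\max_{v \in Z} \langle v, \Delta x \rangle < 0$. This contradicts the last inequality and proves \eqref{eq:FirstStage}.

For the first statement, apply \eqref{eq:Compare} and \eqref{eq:Expand} with $\widetilde{G} = G$ and
$p_i = g_i(x_*, z) - g_i(x_*, y) + \langle W_i, z - y \rangle$, noting that $|p| = O(|z - y|)$.

In the situation of the second statement, a small decrease of $h_i$ does not change $J_G(y, \xi + t e)$ at $t = u_G(\xi)$. By
\eqref{eq:U} it does not increase $u_G$. Hence $\alpha_i(\xi) \le 0$.

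Finally, suppose that $y$ is not a global minimiser. Then $F_G(T(\xi)) < u_G(\xi)$, and \eqref{eq:U} gives
$u_G(\xi + s e) \le u_G(\xi) - s$ for small $s > 0$. Therefore $\sum_{i \in I} \alpha_i(\xi) \ge 1$, that is, $\alpha_0(\xi) = 0$.
\end{proof}

\begin{remark}
(i)~For smooth data these conditions lose no first order information. By Theorem~\ref{thrm:Quasi}, inclusion \eqref{eq:FirstStage}
with $v_i + \eta_i = \nabla_x g_i(x_*, y(\cdot))$ holds for all selections $y(\cdot)$ if and only if $Q'(x_*, x - x_*) \ge 0$ for all
$x \in A$.

(ii)~If Assumption~\ref{as:Density} holds and all $E_i = \R^m$, then the measure $\mu_i^G$ of Theorem~\ref{thrm:Main} is the image of
$\alpha_i \nu$ under any measurable selection $y(\cdot)$ of $S_G$. Indeed, the two lemmas give
$\langle \mu^G, w \rangle \le \int \langle \alpha, w(y(\cdot)) \rangle \, d \nu$ for all $w \in \cX$, and both sides are linear in $w$.

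(iii)~On almost every line parallel to $e$ the map $T$ is a nondecreasing Lipschitz surjection with derivative $\alpha_0$. Hence it
carries $\alpha_0 \nu$ to the law of $\xi$, and maps $\{ \alpha_0 = 0 \}$ to a null set. The integral over $\{ \alpha_0 > 0 \}$ in
\eqref{eq:FirstStage} is therefore the familiar expectation with Lagrange multipliers $\alpha_i / \alpha_0$. The remaining part comes
from abnormal multipliers on a null set of scenarios. Terms of this kind are known, under nondegeneracy assumptions, in smoothed
perturbation analysis \cite{GongHo} and in the differentiation of probability functions \cite{Uryasev}. Here nothing is assumed about
the set of discontinuities.
\end{remark}

The abnormal part cannot be omitted.

\begin{example} \label{ex:KKT}
Let $A = U = (-1/2, 1/2)$, $Y = [-3, 3]$, $E_0 = E_1 = \{ 0 \}$, and $K = 6$. Consider the second stage problem
\[
  \min_{y \in Y} \: \gamma(x) + y \quad \text{subject to} \quad x + 3 y - y^3 \le h,
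\]
where $\gamma$ is a quadratic polynomial and $h$ has a smooth density supported in $[-5/2, -3/2]$, with $\rho(-2) > 0$. The problem is
always feasible. Its unique solution $y(s)$ depends on $s = h - x$, lies in the interior of $Y$, and jumps from $2$ to $-1$ at
$s = -2$. For $s \ne -2$ the gradient of the constraint in $y$ does not vanish at the solution, and the unique Lagrange multiplier
$\lambda(s) = - y'(s) > 0$ is integrable. Integration by parts gives
\[
  Q'(x) = \gamma'(x) + \E [\lambda(h - x)] + 3 \rho(x - 2).
\]
Choose $\gamma$ so that $Q$ is strongly convex and $Q'(0) = 0$. Then $x_* = 0$ is the global minimiser, but the classical condition
$\gamma'(0) + \E [\lambda(h)] = 0$ fails. Furthermore, for the $\mathrm{L}^1$ penalty one has $Q_c(0) < Q_{\infty}(0)$ for every finite
$c$, because the infeasible decision $y = -1$ is cheaper when $h$ is slightly smaller than $-2$.
\end{example}

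\section{Conclusions}

Randomness in the affine part of the second stage can take over the role of convexity and constraint qualifications. When the cost
vector, the recourse matrix, and the right-hand side have a smooth joint density, the multiplier measures are Lipschitz continuous in
total variation. The expected recourse function then agrees with a Lagrangian up to a quadratic error. It has a Lipschitz gradient for
smooth data, and a continuous codifferential for continuously codifferentiable data satisfying Assumption~\ref{as:Data}. Penalty
functions approximate its derivatives uniformly. When only the right-hand side is random, smooth data still give a
quasidifferentiable function, and the optimality conditions must take abnormal multipliers into account.

The arguments rely on the monotonicity of the violation cost and on the existence of a density. They do not cover equality constraints
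that couple the two stages, or discrete distributions.

\end{document}
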